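# The Worst-Case Size of Convex Hull Linearizations for Products of a Fixed Number of Discrete Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adams and Henry (2012) linearize a product of $m$ functions of discrete variables, with domain sizes $n_1,\dots,n_m$, by a system of size $O(n_1+\dots+n_m)$ that is not locally ideal. We study how many linear inequalities are needed to obtain the convex hull in the space of their selection variables and the product variable, when arbitrary auxiliary variables are allowed. Let $\Phi$ be the minimum, over all divisions of the factors into two groups, of the larger number of joint realizations in a group. For equal domain sizes, $\Phi=n^{\lceil m/2\rceil}$. We show that $O(m^2B^2\Phi\log\Phi)$ inequalities suffice for $B$-bit integer data. Our main theorem is an unconditional converse. For every fixed $m$ and all domain sizes, some product of variables with polynomially bounded positive integer values requires $\Omega(\Phi)$ inequalities. For fixed $m$ and such data, this determines the worst-case size within a factor $O(\log^3\Phi)$. The lower bound applies to every locally ideal linearization that retains the selection variables.

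*Key words:* integer programming; products of discrete variables; convex hulls; extension complexity.

---

## 1. Introduction

Let $x_1,\dots,x_m$, with $m\ge2$, be discrete variables, where $x_\ell$ takes values in $S_\ell=\{\theta_{\ell1},\dots,\theta_{\ell n_\ell}\}$ and $n_\ell\ge2$. Write $[m]=\{1,\dots,m\}$ and $n=\max_\ell n_\ell$. Adams and Henry (2012) represent $x_\ell$ by

$$x_\ell=\sum_j\theta_{\ell j}\lambda_{\ell j},\quad \sum_j\lambda_{\ell j}=1,\quad \sum_j \boldsymbol v_{\ell j}\lambda_{\ell j}=\boldsymbol u_\ell,\quad \boldsymbol\lambda_\ell\ge\boldsymbol 0,\quad \boldsymbol u_\ell\text{ binary},\tag{1}$$

where $\boldsymbol v_{\ell j}$ lists the $\lceil\log_2n_\ell\rceil$ binary digits of $j-1$. Every function of $x_\ell$ is then linear in the *selection variables* $\boldsymbol\lambda_\ell$. Like the related model of Vielma and Nemhauser (2011), system (1) is *locally ideal*: the extreme points of its continuous relaxation satisfy the binary restrictions.

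For the product $y=\prod_\ell f_\ell(x_\ell)$, Adams and Henry append scaled copies of (1). This improves on the methods of Li and Lu (2009), and it has $O(\sum_\ell n_\ell)$ variables and constraints. Their Example 2 shows that it is no longer locally ideal. We ask whether the lost strength can be recovered at a comparable size and, if not, what it costs.

For a tuple $\boldsymbol j=(j_1,\dots,j_m)$, let $y(\boldsymbol j)=\prod_\ell f_\ell(\theta_{\ell j_\ell})$. With $\boldsymbol e_j$ denoting a unit vector, the strongest convex relaxation in the variables $(\boldsymbol\lambda,y)$ is

$$P\equiv\operatorname{conv}\big\{(\boldsymbol e_{j_1},\dots,\boldsymbol e_{j_m},y(\boldsymbol j)):\ \boldsymbol j\in[n_1]\times\dots\times[n_m]\big\}.\tag{2}$$

A *hull formulation* is a linear system, in $(\boldsymbol\lambda,y)$ and any auxiliary variables, whose solution set projects onto $P$. Its *size* is its number of inequalities. Bounds on variables are counted and equations are not. The least possible size is the extension complexity of $P$.

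Consider any locally ideal linearization of the product that retains $\boldsymbol\lambda$. Whatever other binary and continuous variables it uses, its relaxation is the convex hull of its mixed 0-1 solutions, and so is a hull formulation. Conversely, appending (1) to a hull formulation gives a valid linearization with the same binary variables as that of Adams and Henry.

The answer to our question is governed by

$$\Phi\equiv\min_{I\subseteq[m]}\ \max\Big\{\prod_{\ell\in I}n_\ell,\ \prod_{\ell\notin I}n_\ell\Big\}.\tag{3}$$

Theorem 1 gives a hull formulation of size $O(m^2B^2\Phi\log\Phi)$ for $B$-bit integer function values. Theorem 3, our main result, shows that $c_m\Phi$ inequalities can be necessary, where $c_m>0$ depends only on $m$. It holds for all domain sizes, and for the plain product $x_1\cdots x_m$ with polynomially bounded positive integer values. Thus, for such data and up to logarithmic factors, the worst-case cost is $n$ for two $n$-valued factors, $n^2$ for three or four, $n^3$ for five or six, and so on.

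Section 2 gives the construction. Section 3 proves a covering theorem for discrete variables that are linked by linear equations, and Section 4 transfers it to products. Section 5 compares the results with earlier work.

## 2. Base-2 Representations of the Convex Hull

The construction combines three known tools: the bounds of Fréchet (1951) on joint distributions, the formulation of the permutahedron by Goemans (2015), and the division into two groups used by Horowitz and Sahni (1974). They are linked by base-2 expansions of the data.

For $\boldsymbol z\in\mathbb R^N$, define $\sigma(\boldsymbol z)=\sum_{s<t}\min\{z_s,z_t\}$.

**LEMMA 1.** *For $N\ge2$, the set $\{(\boldsymbol z,\tau):\tau\le\sigma(\boldsymbol z)\}$ is the projection of a linear system of size $O(N\log N)$.*

*Proof of Lemma 1.* Let $\Pi$ be the convex hull of the permutations of $(0,1,\dots,N-1)$. By the rearrangement inequality, $\sigma(\boldsymbol z)=\min\{\boldsymbol\pi^T\boldsymbol z:\boldsymbol\pi\in\Pi\}$. Goemans (2015) shows that $\Pi=\{C\boldsymbol w:A\boldsymbol w\ge\boldsymbol b\}$ for a system with $O(N\log N)$ rows. By linear programming duality, $\tau\le\sigma(\boldsymbol z)$ holds exactly when some $\boldsymbol\eta\ge\boldsymbol0$ satisfies $A^T\boldsymbol\eta=C^T\boldsymbol z$ and $\tau\le\boldsymbol b^T\boldsymbol\eta$. □

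**THEOREM 1.** *If all values $f_\ell(\theta_{\ell j})$ are integers of absolute value less than $2^B$, where $B\geq1$ is an integer, then $P$ has a hull formulation of size $O(m^2B^2\Phi\log\Phi)$. The implied constant is absolute.*

*Proof of Theorem 1.* First take two factors, with values $a_1\le\dots\le a_p$ and $b_1\le\dots\le b_q$ and with selection variables $\boldsymbol\mu$ and $\boldsymbol\nu$. For $2\le s\le p$ and $2\le t\le q$, put

$$\alpha_s=a_s-a_{s-1},\qquad \beta_t=b_t-b_{t-1},\qquad F_s=\sum_{i\ge s}\mu_i,\qquad G_t=\sum_{j\ge t}\nu_j .$$

A point $(\boldsymbol\mu,\boldsymbol\nu,y)$ lies in $P$ exactly when $y$ is the expectation of $a_ib_j$ for some random pair $(i,j)$ with marginals $\boldsymbol\mu$ and $\boldsymbol\nu$. Expanding $(a_i-a_1)(b_j-b_1)$ shows that this expectation is

$$R+\sum_{s,t}\alpha_s\beta_t\Pr(i\ge s,\ j\ge t),\qquad R\equiv a_1\sum_jb_j\nu_j+b_1\sum_ia_i\mu_i-a_1b_1 .$$

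Each probability lies between $F_s-\min\{F_s,1-G_t\}$ and $\min\{F_s,G_t\}$.

Let $U$ be uniform on $(0,1)$. The pair with $i\ge s\iff U\le F_s$ and $j\ge t\iff U\le G_t$ attains all the upper limits at once. Using $1-U$ for $j$ attains all the lower limits. Therefore, with $\Psi(\boldsymbol F,\boldsymbol G)=\sum_{s,t}\alpha_s\beta_t\min\{F_s,G_t\}$, the set $P$ consists of the points for which $\boldsymbol\mu$ and $\boldsymbol\nu$ are probability vectors and

$$y-R\le\Psi(\boldsymbol F,\boldsymbol G),\qquad R+\sum_{s,t}\alpha_s\beta_tF_s-y\le\Psi(\boldsymbol F,\boldsymbol1-\boldsymbol G).\tag{4}$$

For $k=0,\dots,B$, let $X_k$ be the set of indices $s$ for which $2^k$ occurs in the base-2 expansion of $\alpha_s$. Define $Y_k$ in the same way from the $\beta_t$. Then

$$\Psi(\boldsymbol F,\boldsymbol G)=\sum_{k,k'}2^{k+k'}\Big[\sigma(\boldsymbol F_{X_k},\boldsymbol G_{Y_{k'}})-\sigma(\boldsymbol F_{X_k})-\sigma(\boldsymbol G_{Y_{k'}})\Big].\tag{5}$$

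The entries of $\boldsymbol F$ are in a known order, as are those of $\boldsymbol G$ and of $\boldsymbol1-\boldsymbol G$. The subtracted terms are thus affine. The remaining terms have positive coefficients, so in (4) each can be replaced by a variable that is bounded as in Lemma 1. The total size is $O(B^2(p+q)\log(p+q))$.

For general $m$, choose $I$ attaining (3). Regard the variables in $I$ as one discrete variable with $p=\prod_{\ell\in I}n_\ell$ realizations, and the others as a second variable with $q=\prod_{\ell\notin I}n_\ell$ realizations. The two partial products have absolute value less than $2^{mB}$, and $p+q\le2\Phi$. Each $\boldsymbol\lambda_\ell$ is a marginal of $\boldsymbol\mu$ or of $\boldsymbol\nu$, so $P$ is a linear image of the two-factor hull. □

**EXAMPLE 1.** For $\boldsymbol a=(0,1,4)$ and $\boldsymbol b=(0,2,3)$ we have $X_0=\{2,3\}$, $X_1=\{3\}$, $Y_0=\{3\}$ and $Y_1=\{2\}$. Since $F_2\ge F_3$, the term of (5) with $k=0$ and $k'=1$ is

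$$2[\sigma(F_2,F_3,G_2)-F_3]=2\min\{F_2,G_2\}+2\min\{F_3,G_2\}.$$

## 3. Valid Inequalities for Linearly Constrained Discrete Variables

A small formulation yields a small family of sets with the following property: the points at which any valid inequality is strict form a union of members of the family (Yannakakis 1991). This section shows that, for discrete variables linked by suitable linear equations, no such family is much smaller than the family of all singletons.

Divide each vector $\boldsymbol z\in\mathbb R^d=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_m}$ into *blocks* $\boldsymbol z_1,\dots,\boldsymbol z_m$. Let $L\subseteq\mathbb R^d$ be a rational linear subspace of dimension $h\ge1$, and let $L_{\mathbb Z}=L\cap\mathbb Z^d$.

A set $J\subseteq[m]$ is *determining* if $\boldsymbol 0$ is the only vector of $L$ that vanishes on all blocks in $J$. We call $L$ *intersecting* if, for every $J$, at least one of $J$ and $[m]\setminus J$ is determining. This is the block version of the intersecting codes of Cohen and Lempel (1985). The plane $z_1+z_2+z_3=0$ is an example.

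A *test* is a function on $\mathbb Z^d$ that is nonnegative on $L_{\mathbb Z}$ and has the form

$$g(\boldsymbol z)=1+\sum_{\ell=1}^m g_\ell(\boldsymbol z_\ell),\qquad g_\ell:\mathbb Z^{d_\ell}\to\{-1,0,m\}.$$

**THEOREM 2.** *For every intersecting subspace $L$ there is a constant $K\geq1$ with the following property. Let $H\subseteq L_{\mathbb Z}$ be finite, and let $E_1,\dots,E_r\subseteq H$. Suppose that for every test $g$ and every $\boldsymbol z\in H$ with $g(\boldsymbol z)>0$, some $E_i$ contains $\boldsymbol z$ and has $g>0$ at all of its points. Then $r\ge|H|/K$.*

We prove this by constructing a random test for which any set $E_i$, however large, serves at most $K$ points on average. All constants in this section depend only on $L$ and its division into blocks.

### 3.1. A Random Test

If $J$ is determining, then every coordinate of a vector in $L$ is a fixed rational combination of the coordinates in the blocks $J$. Choose a positive integer $\Delta$ that clears the denominators in all of these finitely many combinations. Let $C\ge1$ bound the sum of the absolute values of the resulting integer coefficients in each combination, and set $\epsilon=1/(7C)$.

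Write $\|t\|$ for the distance from $t$ to the nearest integer. Given a *frequency* $\omega\in[0,1)$, call an integer block

- *near* if $\|\omega t\|\le\epsilon$ for each of its coordinates $t$;
- *far* if $\|\Delta\omega t\|\ge1/6$ for at least one of its coordinates $t$.

Since $C\epsilon<1/6$, the triangle inequality gives the following.

**Observation.** If $\boldsymbol z\in L_{\mathbb Z}$ is near in all blocks of a determining set, then no block of $\boldsymbol z$ is far at the same frequency.

Draw $D=m(mh+1)$ independent uniform frequencies, arranged in groups $\Omega_1,\dots,\Omega_m$ of $mh+1$ each. A block $\boldsymbol z_\ell\in\mathbb Z^{d_\ell}$ is

- *admissible with label $p\in[m]$* if, with at most $h$ exceptions, it is near at every frequency outside $\Omega_p$;
- a *leader* if, with at most $h$ exceptions in total, it is far at every frequency in $\Omega_\ell$ and near at every frequency outside $\Omega_\ell$.

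A leader in block $\ell$ is admissible with label $\ell$. Define

$$\chi(\boldsymbol z)=1+\sum_{\ell=1}^m\chi_\ell(\boldsymbol z_\ell),\qquad
\chi_\ell(\boldsymbol z_\ell)=\begin{cases}-1&\text{if }\boldsymbol z_\ell\text{ is a leader},\\ 0&\text{if it is admissible with some label but is not a leader},\\ m&\text{otherwise.}\end{cases}$$

**LEMMA 2.** *For every choice of the frequencies, $\chi$ is a test and $\chi(\boldsymbol 0)=1$.*

*Proof of Lemma 2.* A zero block is always near and never far. It is therefore admissible and not a leader, so $\chi(\boldsymbol0)=1$.

Let $\boldsymbol z\in L_{\mathbb Z}$. If some block is not admissible, then $\chi(\boldsymbol z)\ge1+m-(m-1)>0$. Suppose instead that all blocks are admissible. It suffices to show that at most one is a leader.

Assume that blocks $\ell\neq\ell'$ are both leaders. Give every block a label with which it is admissible, using labels $\ell$ and $\ell'$ for these two. Let $J$ and $J'$ be the disjoint sets of blocks labeled $\ell$ and $\ell'$. If $[m]\setminus J$ is not determining, then $J$ is, and hence so is its superset $[m]\setminus J'$. By symmetry, we may assume that $[m]\setminus J$ is determining.

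There are at most $m-1$ blocks outside $J$, and each fails to be near at no more than $h$ frequencies of $\Omega_\ell$. Block $\ell$ fails to be far at no more than $h$ of them. Since $\Omega_\ell$ has $mh+1$ members, at one of them all blocks outside $J$ are near while block $\ell$ is far. This contradicts the Observation. □

### 3.2. Zeros of the Test in Spread Sets

Let $W$ be a nonzero linear subspace of $L$, and let $s>0$. A finite nonempty set $X\subseteq W\cap\mathbb Z^d$ is *$s$-spread in $W$* if every affine hyperplane of $W$ contains at most $|X|/s$ points of $X$.

**LEMMA 3.** *There are constants $\gamma\in(0,1/4]$ and $C_1$ with the following property. Let $X$ be $s$-spread in $W$, let $\ell$ be a block on which $W$ does not vanish identically, and let $\omega$ be uniform on $[0,1)$. Then each of the following events has probability at least $1-C_1/s$.*

*(a) At least $\gamma|X|$ points of $X$ are near in every block.*

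*(b) At least $\gamma|X|$ points of $X$ are far in block $\ell$.*

*Proof of Lemma 3.* For $\boldsymbol c\in\mathbb Z^d$, put

$$\varphi_{\boldsymbol c}(\omega)=\frac1{|X|}\sum_{\boldsymbol z\in X}e^{2\pi\mathrm i\,\omega\,\boldsymbol c^T\boldsymbol z}.$$

If $\boldsymbol c\perp W$, then $\varphi_{\boldsymbol c}=1$. Otherwise the level sets of $\boldsymbol c^T\boldsymbol z$ in $W$ are affine hyperplanes, and so

$$\mathbb E|\varphi_{\boldsymbol c}|^2=\frac{|\{(\boldsymbol z,\boldsymbol z')\in X^2:\boldsymbol c^T\boldsymbol z=\boldsymbol c^T\boldsymbol z'\}|}{|X|^2}\le\frac1s.\tag{6}$$

For (a), choose a positive integer $N$ so large that

$$\cos^{2N}(\pi\epsilon)\le\gamma\equiv\tfrac14(2N+1)^{-d},$$

and expand

$$T(\boldsymbol t)\equiv\prod_{k=1}^d\cos^{2N}(\pi t_k)=\sum_{\boldsymbol c}T_{\boldsymbol c}\,e^{2\pi\mathrm i\,\boldsymbol c^T\boldsymbol t}.$$

By the binomial theorem, the coefficients $T_{\boldsymbol c}$ are nonnegative and sum to 1, and $T_{\boldsymbol0}=\big(4^{-N}\binom{2N}N\big)^d\ge4\gamma$. The average of $T(\omega\boldsymbol z)$ over $X$ is therefore at least

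$$4\gamma-\sum_{\boldsymbol c\not\perp W}T_{\boldsymbol c}|\varphi_{\boldsymbol c}(\omega)|.$$

By (6) and the Cauchy–Schwarz inequality, the last sum has second moment at most $1/s$. Except with probability at most $1/(4\gamma^2s)$, this sum is at most $2\gamma$, and the average is then at least $2\gamma$. We always have $T\le1$, and $T(\omega\boldsymbol z)\le\gamma$ unless all blocks of $\boldsymbol z$ are near. Event (a) follows.

For (b), choose a coordinate $k$ in block $\ell$ that does not vanish identically on $W$, and let $\boldsymbol c=\Delta\boldsymbol e_k$. By (6), we have $|\varphi_{\boldsymbol c}|\le1/8$ except with probability at most $64/s$. A point that is not far in block $\ell$ has $\cos(2\pi\omega\boldsymbol c^T\boldsymbol z)>1/2$. The fraction $\rho$ of far points thus satisfies $(1-\rho)/2-\rho\le1/8$, which gives $\rho\ge1/4\geq\gamma$.

The lemma holds with $C_1=\max\{64,1/(4\gamma^2)\}$. □

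The exceptions allowed in the definition of $\chi$ now raise the failure probability to a higher power.

**LEMMA 4.** *There is a constant $C_2$ such that, whenever $X$ is $s$-spread in a nonzero subspace $W\subseteq L$,*

$$\Pr(\chi>0\text{ at all points of }X)\le C_2\,s^{-(h+1)}.$$

*Proof of Lemma 4.* Fix a block $\ell$ on which $W$ does not vanish identically. Reveal the frequencies one at a time while maintaining a current set, initially $X$.

At a frequency in $\Omega_\ell$, select the current points that are far in block $\ell$. At any other frequency, select those that are near in every block. If at least a fraction $\gamma$ of the current points is selected, keep only these. Otherwise, record a failure and leave the current set unchanged.

The current set always has at least $\gamma^D|X|$ points, so it is $\gamma^Ds$-spread in $W$. By Lemma 3, each step fails with probability at most $C_1\gamma^{-D}/s$, conditionally on all earlier frequencies. More than $h$ failures therefore occur with probability at most

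$$\binom D{h+1}\big(C_1\gamma^{-D}/s\big)^{h+1}.$$

If there are at most $h$ failures, take any $\boldsymbol z$ in the final set. Its block $\ell$ is a leader, and all of its blocks are admissible with label $\ell$. Hence $\chi(\boldsymbol z)\le0$. □

### 3.3. From Spread Sets to Arbitrary Sets

*Proof of Theorem 2.* Let $E\subseteq L_{\mathbb Z}$ be finite. Call $\boldsymbol z\in E$ *isolated in $E$* if $\chi(\boldsymbol z'-\boldsymbol z)>0$ for all $\boldsymbol z'\in E$. We claim that the expected number of isolated points is at most

$$K\equiv1+C_2\sum_{t=2}^\infty t^{-1-1/h}<\infty.$$

Suppose that $|E|\ge2$, and put $s=|E|^{1/h}$. Consider the affine subspaces $A\subseteq L$ of positive dimension that satisfy $|E\cap A|\ge s^{\dim A}$. The space $L$ is one of them. Choose one of least dimension.

Every affine hyperplane of $A$ contains at most $s^{\dim A-1}\le|E\cap A|/s$ points of $E$, either by minimality or because it is a single point. Thus, for each $\boldsymbol z\in E\cap A$, the set $(E\cap A)-\boldsymbol z$ is $s$-spread in $A-\boldsymbol z$. By Lemma 4, such a point $\boldsymbol z$ is isolated in $E\cap A$ with probability at most $C_2|E|^{-1-1/h}$.

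Remove the piece $E\cap A$ and repeat on the remaining set until at most one point is left. This procedure does not depend on the frequencies. Number the points in reverse order of removal, starting with the leftover point if there is one.

For $t\ge2$, point $t$ was removed from a set of at least $t$ points. If it is isolated in $E$, then it is also isolated in its own piece, which has probability at most $C_2t^{-1-1/h}$. Summing over $t$ proves the claim.

Finally, for each $\boldsymbol z\in H$, Lemma 2 shows that $\boldsymbol z'\mapsto\chi(\boldsymbol z'-\boldsymbol z)$ is a test that is positive at $\boldsymbol z$. By hypothesis, $\boldsymbol z$ is isolated in some $E_i$, whatever the frequencies are. Taking expectations gives $|H|\le rK$. □

## 4. Lower Bounds for Products of Discrete Variables

We now realize an intersecting subspace as an approximate level set of a product. Suppose that a vector $\boldsymbol z_{\ell j}\in\mathbb Z^{d_\ell}$ is attached to realization $j$ of variable $\ell$. Write $\boldsymbol z(\boldsymbol j)=(\boldsymbol z_{1j_1},\dots,\boldsymbol z_{mj_m})$, and let $H$ be the set of vectors $\boldsymbol z(\boldsymbol j)$ that lie in $L$.

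Let $P^+$ be the set obtained from $P$ by allowing $y$ to increase. This is the relevant hull when a model needs only the inequality $y\ge\prod_\ell f_\ell(x_\ell)$.

**LEMMA 5.** *Let $L$ be intersecting, with constant $K$ from Theorem 2. Suppose that $H\ne\emptyset$ and that all function values are positive. Suppose also that there are $y_0>0$ and $\rho\in(0,1]$ for which $\xi(\boldsymbol j)\equiv\ln(y(\boldsymbol j)/y_0)$ satisfies*

$$|\xi(\boldsymbol j)|\le\frac{\rho}{2m^2|H|}\ \text{ if }\boldsymbol z(\boldsymbol j)\in L,\qquad |\xi(\boldsymbol j)|\ge\rho\ \text{ otherwise}.\tag{7}$$

*Then every linear system that projects onto $P$ or onto $P^+$ has size at least $|H|/(2K)$.*

*Proof of Lemma 5.* The convex function $\psi(t)=e^t-1-t$ has its minimum at 0, and $t^2/3\le\psi(t)\le t^2$ for $|t|\le1$. Consider the affine function

$$w(\boldsymbol\lambda,y)=\frac{3m}{\rho^2}\Big(\frac y{y_0}-1+\ln y_0-\sum_{\ell,j}\lambda_{\ell j}\ln f_\ell(\theta_{\ell j})\Big).$$

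At the point of (2) indexed by $\boldsymbol j$, its value is $3m\rho^{-2}\psi(\xi(\boldsymbol j))$. By (7), this is at least $m$ when $\boldsymbol z(\boldsymbol j)\notin L$. When $\boldsymbol z(\boldsymbol j)\in L$, it satisfies

$$0\le w\le\frac{3}{4m^3|H|^2}<\frac1{U|H|^2},\qquad U\equiv m^2+2.\tag{8}$$

Every test $g$ takes values in $[1-m,\,m^2+1]$ and is nonnegative on $L_{\mathbb Z}$. The inequality

$$1+\sum_{\ell,j}g_\ell(\boldsymbol z_{\ell j})\lambda_{\ell j}+w(\boldsymbol\lambda,y)\ge0\tag{9}$$

is therefore valid for $P$. Its coefficient on $y$ is positive, so it is also valid for $P^+$.

Take a system of size $r$ that projects onto either set. Neither set is an affine space, so $r\ge1$. We may assume that $r+1\le|H|$, since otherwise the conclusion holds.

For each $\boldsymbol z\in H$, fix a tuple $\boldsymbol j$ with $\boldsymbol z(\boldsymbol j)=\boldsymbol z$, and fix a solution of the system that projects to the corresponding point of (2). Let $w(\boldsymbol z)$ be the value of $w$ there. Let $\phi_1(\boldsymbol z),\dots,\phi_r(\boldsymbol z)\ge0$ be the slacks of the inequalities at this solution, and put $\phi_0=1$. Farkas' lemma applied to (9) gives multipliers $\pi_i(g)\ge0$ with

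$$g(\boldsymbol z)+w(\boldsymbol z)=\sum_{i=0}^r\pi_i(g)\,\phi_i(\boldsymbol z)\qquad\text{for all }\boldsymbol z\in H.\tag{10}$$

Discard any $\phi_i$ that vanishes on $H$, and rescale the others to have maximum 1. The left side of (10) is at most $U$, so $\pi_i(g)\le U$. Define the following sets, which do not depend on $g$:

$$E_i=\{\boldsymbol z\in H:\phi_i(\boldsymbol z)\ge1/(U|H|)\}.$$

If $g(\boldsymbol z)>0$, then $g(\boldsymbol z)\ge1$, so some term of (10) is at least $1/|H|$. For that index $i$ we have $\boldsymbol z\in E_i$ and $\pi_i(g)\ge1/|H|$. Consequently $g+w\ge1/(U|H|^2)$ throughout $E_i$, and (8) forces $g>0$ throughout $E_i$. Theorem 2 now gives $2r\ge r+1\ge|H|/K$. □

**EXAMPLE 2.** Let $x_1,x_2,x_3$ range over the consecutive integers $M,\dots,M+n-1$, where $M\ge108n^4$, and let $y=x_1x_2x_3$. Take $L=\{\boldsymbol z:z_1+z_2+z_3=0\}$, with $z_{1j}=z_{2j}=j-1$ and $z_{3j}=j-n$. Then $|H|=n(n+1)/2$.

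Put $y_0=M^3e^{(n-1)/M}$. The estimate

$$|\ln(1+t)-t|\le t^2\qquad(|t|\le1/2)\tag{11}$$

shows that $M\xi(\boldsymbol j)$ is within $3n^2/M$ of the integer $z_{1j_1}+z_{2j_2}+z_{3j_3}$. Thus (7) holds with $\rho=1/(2M)$, and this trilinear term requires $\Omega(n^2)$ inequalities.

For more factors, and for unequal domain sizes, we build $L$ from polynomial evaluation, as in Reed–Solomon codes.

**THEOREM 3.** *For every $m\ge2$ there are constants $c_m>0$ and $\kappa_m$ with the following property. For all $n_1,\dots,n_m\ge2$, there are sets $S_\ell$ of $n_\ell$ positive integers, each at most $n^{\kappa_m}$, such that every hull formulation for $y=x_1\cdots x_m$ has size at least $c_m\Phi$. The same bound holds for every linear system that projects onto $P^+$.*

*Proof of Theorem 3.* We choose $L$ from a finite list that depends only on $m$, then find a large set $H$, and finally choose the sets $S_\ell$. For $\boldsymbol w\in\mathbb R^m$, write $w(I)=\sum_{\ell\in I}w_\ell$.

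*The subspace.* Put $t_\ell=\log_2n_\ell$. From each pair of complementary subsets of $[m]$, select one member with the larger value of $t(I)$, breaking ties arbitrarily. Call the resulting family $\mathcal W$, and let $I_0\in\mathcal W$ minimize $t(I)$. Then $2^{t(I_0)}=\Phi$, and $\boldsymbol t$ lies in the rational polyhedral cone

$$\{\boldsymbol w\ge\boldsymbol0:\ w(I)\ge w(I_0)\text{ for all }I\in\mathcal W\}.$$

For given $m$ there are finitely many pairs $(\mathcal W,I_0)$. For each pair, fix nonzero integer generators $\boldsymbol w^1,\dots,\boldsymbol w^R$ of its cone. Write $\boldsymbol t=\sum_i\tau_i\boldsymbol w^i$ with $\tau_i\ge0$, and put $k_i=w^i(I_0)$.

For each $i$, distribute the points $1,2,\dots,w^i([m])$ among the blocks in order, giving $w^i_\ell$ of them to block $\ell$. Let $L_i$ consist of the vectors of values at these points of the real polynomials of degree less than $k_i$. If $k_i=0$, then $L_i=\{\boldsymbol0\}$.

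Every $I\in\mathcal W$ receives at least $k_i$ points, so it is determining for $L_i$. Let $L=L_1\times\dots\times L_R$, where block $\ell$ is the concatenation of the blocks $\ell$ of the $L_i$. Every $I\in\mathcal W$ is determining for $L$, so $L$ is intersecting. It is nonzero because $\sum_i\tau_ik_i=t(I_0)>0$. As $L$ belongs to a finite list, its constant $K$ is bounded in terms of $m$.

*The set $H$.* Let $N_i=\lfloor2^{\tau_i}\rfloor$, so that $2^{\tau_i}/2\le N_i\le n$. Restrict every coordinate belonging to $L_i$ to $\{0,\dots,N_i-1\}$. Block $\ell$ then has

$$\prod_iN_i^{\,w^i_\ell}\le2^{t_\ell}=n_\ell$$

possible values. List all of them as $\boldsymbol z_{\ell1},\dots,\boldsymbol z_{\ell n_\ell}$, with repetitions if needed.

Choose $\Gamma\ge1$, depending only on $m$, such that $\sum_{0\le e<k_i}p^e\le\Gamma$ for every $i$ and every evaluation point $p$. A polynomial of degree less than $k_i$ with integer coefficients in $[0,N_i/\Gamma)$ takes values in $\{0,\dots,N_i-1\}$ at these points. There are at least $(N_i/\Gamma)^{k_i}$ such polynomials, and they give distinct vectors of $L_i$. Hence

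$$|H|\ge\prod_i\Big(\frac{2^{\tau_i}}{2\Gamma}\Big)^{k_i}=(2\Gamma)^{-\sum_ik_i}\,\Phi.\tag{12}$$

*The domains.* Fix integer matrices $A_\ell$, depending only on $L$, such that $L=\{\boldsymbol z:\sum_\ell A_\ell\boldsymbol z_\ell=\boldsymbol0\}$. Choose an integer $Q=O_m(n)$ that exceeds the absolute value of every entry of every vector $\sum_\ell A_\ell\boldsymbol z_{\ell j_\ell}$. Define the integers

$$s_{\ell j}=(1,Q,Q^2,\dots)\,A_\ell\boldsymbol z_{\ell j}.$$

If $\sum_\ell A_\ell\boldsymbol z_{\ell j_\ell}$ is nonzero, then its first nonzero entry is not divisible by $Q$. Therefore $\sum_\ell s_{\ell j_\ell}=0$ exactly when $\boldsymbol z(\boldsymbol j)\in L$. Now set

$$V=8m^3n|H|,\qquad Z=V\big(1+\max_{\ell,j}|s_{\ell j}|\big),\qquad M=mZ^2,\qquad\theta_{\ell j}=M+Vs_{\ell j}+j.$$

We have $|\theta_{\ell j}-M|\le Z\le M/2$, so these integers are positive. For fixed $\ell$ they are distinct modulo $V$. Since $|H|\le n^m$ and $n\ge2$, they are at most $n^{\kappa_m}$ for a suitable $\kappa_m$.

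With $y_0=M^m$, estimate (11) gives

$$\Big|M\xi(\boldsymbol j)-V\sum_\ell s_{\ell j_\ell}\Big|\le mn+\frac{mZ^2}{M}\le2mn.$$

Let $\rho=V/(2M)\le1$. If $\boldsymbol z(\boldsymbol j)\in L$, then $|\xi(\boldsymbol j)|\le2mn/M=\rho/(2m^2|H|)$. Otherwise $|\xi(\boldsymbol j)|\ge(V-2mn)/M\ge\rho$. Thus (7) holds, and the theorem follows from Lemma 5 and (12). □

Since $n\le\Phi$, Theorems 1 and 3 combine as follows.

**COROLLARY 1.** *Fix $m\ge2$ and $\kappa\ge\kappa_m$. Among products with domain sizes $n_1,\dots,n_m$ and integer function values of absolute value at most $n^\kappa$, the maximum extension complexity of $P$ is $\Omega(\Phi)$ and $O(\Phi\log^3\Phi)$.*

## 5. Comparisons with Other Results

### 5.1. Lower Bounds for Linear Formulations

The strongest earlier bound for products that we know how to derive comes from stable sets. Improving on Göös et al. (2018), Pelleriti and Pokutta (2026) prove that, for all large $N$, some bounded-degree graph on $N$ vertices has a stable set polytope of extension complexity $2^{\Omega(N)}$.

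A multiplicative version of the knapsack reduction of Pokutta and Van Vyve (2013) transfers this to products. Take one bit for each vertex and each edge, and a distinct prime $p_e$ for each edge. The quantity

$$y=\prod_{e=vv'}p_e^{\,u_v+u_{v'}+u_e}$$

is a product of functions of single bits. With $y_0=\prod_ep_e$, the valid inequality $y/y_0\ge1+\ln(y/y_0)$ is linear in $(\boldsymbol u,y)$. Its face projects onto the stable set polytope. When the $n_\ell$ are powers of two, grouping the bits gives the lower bound $(\prod_\ell n_\ell)^{\Omega(1)}$, even for the hull in $(\boldsymbol u,y)$.

That bound allows $m$ to grow, but it does not identify the exponent. Theorem 3 gives the correct exponent for $P$ for every fixed $m$ and all domain sizes.

Our proof uses the rectangle covering method of Yannakakis (1991), studied in detail by Fiorini et al. (2013). Kwan et al. (2022) used it to obtain polytopes of dimension $N^{o(1)}$ with at most $N$ vertices and extension complexity $N^{1-o(1)}$. Theorem 2 concerns a different family of point sets, for which it loses only a constant factor against the number of points.

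Two devices in Section 3 have precedents. The removal of spread pieces resembles the decomposition into blockwise dense sets of Göös et al. (2016). Sets defined by conditions on $\|\omega t\|$ with a few exceptions, often called Bohr–Hamming balls, come from the theory of recurrence; see Katznelson (2001).

### 5.2. Subset Sums and Optimal Transport

The exponent $\lceil m/2\rceil$ is that of the meet-in-the-middle algorithm for choosing one number from each of $m$ lists so that the sum is zero. Erickson (1999) proved it optimal for decision trees whose linear queries involve only $m$ numbers.

This exponent does not persist in every model. Kane et al. (2019) obtain decision trees of nearly linear depth using queries on $2m$ numbers. For $m=3$ and polynomially bounded integers, Carmosino et al. (2016) certify the absence of a solution in time about $n^{3/2}$. Theorem 3 shows that hull formulations of products admit no such saving, and it needs no complexity assumption.

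Minimizing $y$ over $P$ for fixed $\boldsymbol\lambda$ is a multimarginal optimal transport problem with a cost of rank one. Altschuler and Boix-Adserà (2023) approximate such problems in time polynomial in $m$, $n$ and the ratio of the largest cost to the additive error. Our bounds concern exact linear descriptions.

## 6. Conclusions

For a fixed number of factors and polynomially bounded integer data, dividing the factors into two balanced groups is optimal in the worst case, up to logarithmic factors. Table 1 collects the bounds for equal domain sizes.

**Table 1.** Sizes for fixed $m$, equal domain sizes $n$, and integer data bounded by $n^\kappa$, with $\kappa\ge\kappa_m$ fixed.

| Formulation | Size | Projects onto $P$ |
|---|---|---|
| Adams and Henry (2012) | $O(n)$ | not in general |
| One variable for each tuple | $n^m$ | yes |
| Theorem 1 | $O(n^{\lceil m/2\rceil}\log^3n)$ | yes |
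| Any hull formulation, worst case (Theorem 3) | $\Omega(n^{\lceil m/2\rceil})$ | yes |

For two factors, the full convex hull is thus available at nearly the size of the Adams–Henry system. From three factors on, no strengthening of that system of nearly linear size can be locally ideal for all data.

Several limits of these results remain. The constant $c_m$ from our proof is very small, so Theorem 3 is informative for fixed $m$ and large domains. Theorem 1 depends on the bit length of the data. Its formulation is exact after projection, and we do not claim that all extreme points of the lifted system have binary $\boldsymbol u$. Local ideality in that stronger sense may cost more. We also leave open the exact exponent when the selection variables are dropped and only the hull in $(\boldsymbol u,y)$ or in $(\boldsymbol x,y)$ is required.

## References

Adams, W.P., S.M. Henry. 2012. Base-2 expansions for linearizing products of functions of discrete variables. *Operations Research* **60**(6) 1477–1490.

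Altschuler, J.M., E. Boix-Adserà. 2023. Polynomial-time algorithms for multimarginal optimal transport problems with structure. *Mathematical Programming* **199** 1107–1178.

Carmosino, M.L., J. Gao, R. Impagliazzo, I. Mihajlin, R. Paturi, S. Schneider. 2016. Nondeterministic extensions of the strong exponential time hypothesis and consequences for non-reducibility. *Proceedings of ITCS 2016*, 261–270.

Cohen, G., A. Lempel. 1985. Linear intersecting codes. *Discrete Mathematics* **56** 35–43.

Erickson, J. 1999. Lower bounds for linear satisfiability problems. *Chicago Journal of Theoretical Computer Science*, Article 8.

Fiorini, S., V. Kaibel, K. Pashkovich, D.O. Theis. 2013. Combinatorial bounds on nonnegative rank and extended formulations. *Discrete Mathematics* **313** 67–83.

Fréchet, M. 1951. Sur les tableaux de corrélation dont les marges sont données. *Annales de l'Université de Lyon, Section A* **14** 53–77.

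Goemans, M.X. 2015. Smallest compact formulation for the permutahedron. *Mathematical Programming* **153** 5–11.

Göös, M., R. Jain, T. Watson. 2018. Extension complexity of independent set polytopes. *SIAM Journal on Computing* **47** 241–269.

Göös, M., S. Lovett, R. Meka, T. Watson, D. Zuckerman. 2016. Rectangles are nonnegative juntas. *SIAM Journal on Computing* **45** 1835–1869.

Horowitz, E., S. Sahni. 1974. Computing partitions with applications to the knapsack problem. *Journal of the ACM* **21** 277–292.

Kane, D.M., S. Lovett, S. Moran. 2019. Near-optimal linear decision trees for $k$-SUM and related problems. *Journal of the ACM* **66**(3) Article 16.

Katznelson, Y. 2001. Chromatic numbers of Cayley graphs on $\mathbb Z$ and recurrence. *Combinatorica* **21** 211–219.

Kwan, M., L. Sauermann, Y. Zhao. 2022. Extension complexity of low-dimensional polytopes. *Transactions of the American Mathematical Society* **375**. arXiv:2006.08836.

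Li, H.L., H.C. Lu. 2009. Global optimization for generalized geometric programs with mixed free-sign variables. *Operations Research* **57**(3) 701–713.

Pelleriti, N., S. Pokutta. 2026. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.

Pokutta, S., M. Van Vyve. 2013. A note on the extension complexity of the knapsack polytope. *Operations Research Letters* **41** 347–350.

Vielma, J.P., G.L. Nemhauser. 2011. Modeling disjunctive constraints with a logarithmic number of binary variables and constraints. *Mathematical Programming* **128** 49–72.

Yannakakis, M. 1991. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* **43** 441–466.
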